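# Minimising negations can make distinguishing Hennessy-Milner formulas super-exponential, and minimising size can make them deep

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what it costs to keep the number of nested negations in a distinguishing formula within $j$ of the minimum. For an LTS with $n$ states and $J=j+1\le n$, this can be done with observation-depth $O(n^2/J)$ and size $2^{O(n^2/J)}$. If the observation-depth is minimised first, size $(O(n/J))^{n}$ suffices, or $O(n^3/J)$ modalities when subformulas are shared. The shared formulas are computable in polynomial time. For $J$ up to a constant fraction of $n$ we prove matching lower bounds, up to constant factors, which for size are in the exponent. These use four actions, except the cubic bound, which uses $O(n)$ actions. Conversely, with $n-1$ actions all formulas of minimal size can have observation- and negation-depth $\Omega(2^n)$.

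## 1 Introduction

Two states of a finite labelled transition system (LTS) are non-bisimilar exactly when some formula of Hennessy-Milner logic (HML) holds in only one of them [9]. Since the work of Cleaveland [4], tools report such a *distinguishing formula* to explain why an equivalence check failed. The explanation should be as simple as possible.

Martens and Groote [13] measure simplicity in three ways. The *size* counts modalities, the *observation-depth* counts nested modalities, and the *negation-depth* counts nested negations. They prove that minimising size is NP-hard. They also give a polynomial algorithm that minimises observation-depth and, subject to that, negation-depth. They remark that their notions of minimality are incomparable, but do not quantify this. We ask how much is lost in the other metrics by minimising one of them, and how much is regained by allowing a few negations more than necessary.

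For negations we obtain tight bounds. Let $n$ be the number of states, allow $j$ extra nested negations, and put $J=j+1$. Table 1 lists, for each metric, the worst case over all LTSs of the best value that a distinguishing formula can achieve. The *shared size* counts modalities when equal subformulas are stored once.

| Requirement | Observation-depth | Shared size | Size |
|---|---|---|---|
| Negation-depth within $j$ of the minimum | $\Theta(n^2/J)$ | $\Theta(n^2/J)$ | $2^{\Theta(n^2/J)}$ |
| Minimal observation-depth, and negation-depth within $j$ of the minimum at that depth | less than $n$ | $\Theta(n^3/J)$ | $(n/J)^{\Theta(n)}$ |

**Table 1.** Worst-case bounds for $1\le J\le\varepsilon_0 n$, where $\varepsilon_0>0$ is a constant. The bound $\Omega(n^3/J)$ uses $O(n)$ actions. The other lower bounds use four actions and $O(n)$ transitions.

In each row a single formula, computable in polynomial time, meets all the upper bounds. For $j=0$ the second row applies to the algorithm of [13]. Its output can be forced to have size $n^{\Omega(n)}$, even when one negation would give linear size at the same depth. Its bound of $O(n^3)$ recursive calls is optimal, because the output can require that many distinct subformulas.

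We then show that formulas of minimal size can be far deeper than the $n-1$ observations that always suffice. With $n-1$ actions, their observation-depth can be forced to be $2^{n-3}+1$, which is within a factor two of the maximum. Moreover, for every $\varepsilon>0$ there are LTSs over a fixed alphabet where the minimal size is $O(n)$, but minimising either depth forces size $2^{(1-\varepsilon)n}$.

Without restrictions on negations, the worst cases are well understood. Size can be exponential [5, 7, 17], shared formulas are polynomial [4, 7, 17], and partition refinement gives size $O(2^n)$, see for instance [3, Prop. 4.6]. The work closest to ours concerns first-order logic. Berkholz, Krebs and Verbitsky [2] show that restricting quantifier alternation in two-variable logic can force quadratic quantifier depth, and that this is tight. The first entry of Table 1 for $j=0$ is the modal counterpart of their result. Vinall-Smeeth [15] turns depth lower bounds into super-exponential size lower bounds for existential-positive logic with at least four variables. To our knowledge the dependence on $j$, the lower bounds of the second row and the results on minimal size are new. Trade-offs like the last ones are called supercritical in proof complexity [14, 6].

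Section 2 fixes notation. Sections 3 and 4 prove the lower and upper bounds of Table 1. Section 5 treats formulas of minimal size.

## 2 Preliminaries

We write $[i,k]$ for the set of integers from $i$ to $k$.

### 2.1 LTSs & Hennessy-Milner logic

**Definition 1.** An *LTS* $L=(S,\mathit{Act},\to)$ consists of a finite set of states, a finite set of actions and a relation ${\to}\subseteq S\times \mathit{Act}\times S$. If $p\xrightarrow{a}p'$, then $p'$ is an *$a$-derivative* of $p$, and $a$ is *enabled* in $p$.

We write $a_1.p_1+\dots+a_r.p_r$ for a state with exactly the indicated transitions, and $\mathbf 0$ for a state without transitions. Equal expressions denote the same state.

HML formulas are given by
$$\phi::=\mathit{tt}\mid\langle a\rangle\phi\mid\neg\phi\mid\phi\wedge\phi .$$
A formula $\langle a\rangle\psi$ is a *diamond* with *argument* $\psi$. It holds in $p$ iff $\psi$ holds in some $a$-derivative of $p$. The other operators have their Boolean meaning, and the empty conjunction is $\mathit{tt}$.

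A formula *separates $p$ from $q$* if it holds in $p$ and fails in $q$. It *distinguishes* $p$ and $q$ if it separates one of them from the other. For a set of formulas $\mathcal G$, we write $p\le_{\mathcal G}q$ if no member separates $p$ from $q$, and $p\sim_{\mathcal G}q$ if no member distinguishes them.

### 2.2 Metrics & representation

We use the metrics of [13]. The size $|\phi|$ is the number of occurrences of modalities in $\phi$. The observation-depth $d_\diamond(\phi)$ and the negation-depth $d_\neg(\phi)$ are the largest numbers of modalities and of negations on a branch of the syntax tree. We put
$$\mathcal F_k=\{\phi\mid d_\diamond(\phi)\le k\},\qquad \mathcal F^m=\{\phi\mid d_\neg(\phi)\le m\},\qquad \mathcal F_k^m=\mathcal F_k\cap\mathcal F^m .$$
The relation $\sim_{\mathcal F_k}$ is $k$-bisimilarity [9], and the relations $\le_{\mathcal F^m}$ are the nested simulation preorders [8].

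The shared size $\|\phi\|$ is the number of distinct diamonds among the subformulas of $\phi$. Any representation of $\phi$ by equations or by a directed acyclic graph contains at least that many modalities. Clearly $d_\diamond(\phi)\le\|\phi\|\le|\phi|$.

**Definition 2.** Let $s,t$ be non-bisimilar states. Among the formulas that distinguish them,

- $\Delta(s,t)$ is the least observation-depth,
- $\nu(s,t)$ is the least negation-depth, and
- $\nu^*(s,t)$ is the least negation-depth of a formula with observation-depth $\Delta(s,t)$.

The $k$-bisimilarities stabilise within $|S|-1$ steps, and the usual construction of a distinguishing formula puts at most one negation before each modality. This gives the following, see [13].

**Fact 3.** We have $\nu(s,t)\le\nu^*(s,t)\le\Delta(s,t)<|S|$, and $\Delta(s,t)$ is computable in polynomial time.

### 2.3 Occurrences

An *occurrence* in $\phi$ is a subformula at a specific position of the syntax tree. Its *level* is the number of modalities strictly above it. It is *negated* if there is at least one negation strictly above it. Two occurrences are *disjoint* if neither contains the other. The *conjuncts* of $\phi$ are obtained by repeatedly splitting outermost conjunctions. Each conjunct is $\mathit{tt}$, a diamond or a negation.

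**Lemma 4.** Let $p,q$ be states and $\phi$ a formula.

1. If $\phi$ separates $p$ from $q$, then so does one of its conjuncts.
2. If $\phi$ distinguishes $p$ and $q$, then so does a diamond at level $0$.
3. If $\phi$ distinguishes $p$ and $q$, and both enable the same actions, then for some $a$ an occurrence at level $1$ distinguishes an $a$-derivative of $p$ and an $a$-derivative of $q$.

*Proof.* Item 1 is immediate. Item 2 holds because $\phi$ is a Boolean combination of its diamonds at level $0$. For item 3, take the argument of the diamond from item 2. ∎

## 3 Lower bounds

We build the hard instances by repeatedly wrapping a pair of states in a gadget. Throughout, $j\ge0$ is an integer and $J=j+1$.

### 3.1 Pairs

**Definition 5.** A *pair* $P=(P^+,P^-)$ consists of two states such that, for each action $a$, every $a$-derivative of $P^-$ is an $a$-derivative of $P^+$. A formula *separates* $P$ if it separates $P^+$ from $P^-$, and it *distinguishes* $P$ if it distinguishes these states. A *$P$-occurrence* is an occurrence that distinguishes $P$.

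All constructions start from $P_0=(a.\mathbf 0,\mathbf 0)$, which is separated by $\langle a\rangle\mathit{tt}$.

**Lemma 6.** Let $P$ be a pair.

1. If $\phi$ distinguishes $P$, then a diamond at level $0$ separates $P$.
2. If $\phi$ separates $P^-$ from $P^+$, then $\phi$ has a negated $P$-occurrence at level $0$.

*Proof.* A diamond that holds in $P^-$ also holds in $P^+$. So item 1 follows from Lemma 4(2), and in item 2 the conjunct given by Lemma 4(1) is a negation. ∎

We combine pairs with the standard gadgets of Defender's forcing [11]. Given pairs $P$ and $Q$, let $o^{\sigma\tau}=a.P^\sigma+b.Q^\tau$ for $\sigma,\tau\in\{+,-\}$, and define
$$
\begin{aligned}
\mathrm{and}(P,Q)&=(a.o^{++}+a.o^{-+}+a.o^{+-},\;\; a.o^{-+}+a.o^{+-}),\\
\mathrm{or}(P,Q)&=(a.o^{++}+a.o^{--},\;\; a.o^{--}).
\end{aligned}
$$

**Lemma 7.** Let $\theta$ separate $P$ and let $\eta$ separate $Q$.

1. The formula $\langle a\rangle(\langle a\rangle\theta\wedge\langle b\rangle\eta)$ separates $\mathrm{and}(P,Q)$. Both $\langle a\rangle\langle a\rangle\theta$ and $\langle a\rangle\langle b\rangle\eta$ separate $\mathrm{or}(P,Q)$.
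2. A formula that distinguishes $\mathrm{and}(P,Q)$ has a $P$-occurrence and a $Q$-occurrence at level $2$. A formula that distinguishes $\mathrm{or}(P,Q)$ has at least one of these.

*Proof.* Item 1 follows by evaluating the formulas. For item 2, Lemma 6(1) gives an occurrence at level $1$ that holds in $o^{++}$. It fails in $o^{-+}$ and $o^{+-}$ in the first case, and in $o^{--}$ in the second. Now apply Lemma 4(3). ∎

### 3.2 Observation-depth and size

Running two cycles of coprime lengths against each other is a classical way to force quadratic depth, cf. [2]. The next gadget also forces the formula to branch at each step. Its states differ only in how they reach $P$, so that a negation can bypass only one copy of the gadget.

**Definition 8.** Let $P$ be a pair, $r\ge1$ and $w\ge2$. For $v\in\mathbb Z_w$ we add states $x_{i,v}$ with $i\in\mathbb Z_r$, states $y_{i,v}$ with $i\in\mathbb Z_{r+1}$, and a state $z_v$. Their derivatives are as follows.

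| | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $x_{i,v}$ | all $x_{i-1,v'}$ | $x_{i,v-1}$ | $P^+$ if $v=0$, else $P^-$ | $P^+$ if $i=0$, else $P^-$ |
| $y_{i,v}$ | all $y_{i-1,v'}$, and $z_v$ | $y_{i,v}$ | $P^+$ | $P^-$ if $i=0$, else $P^+$ |
| $z_v$ | all $x_{i',v'}$ | $z_{v-1}$ | $P^-$ if $v=0$, else $P^+$ | $P^+$ |

Indices are reduced by the appropriate modulus. The pair $C=\mathrm{clock}_{r,w}(P)$ is given by
$$C^-=\sum_v a.y_{r^2,v},\qquad C^+=a.x_{r^2,1}+\sum_v a.y_{r^2,v}.$$

The gadget adds $2w(r+1)+2$ states and $O(rw^2)$ transitions.

**Lemma 9.** If $\theta$ separates $P$, then $\langle a\rangle\neg\langle c\rangle\theta$ separates $C$. If $\theta$ is also negation-free, then a negation-free formula of observation-depth at most $d_\diamond(\theta)+r^2+w+1$ separates $C$.

*Proof.* The formula $\langle c\rangle\theta$ fails in $x_{r^2,1}$ and holds in every $y_{i,v}$. This gives the first claim. For the second, define
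$$\psi_0=\langle d\rangle\theta,\qquad \psi_i=\bigwedge_{v=0}^{w-1}\langle a\rangle\bigl(\psi_{i-1}\wedge\langle b\rangle^v\langle c\rangle\theta\bigr).$$
The formula $\langle b\rangle^v\langle c\rangle\theta$ holds in $x_{i-1,v}$ and fails in $z_v$. By induction on $i$, it follows that $\psi_i$ holds in every $x_{i,v}$ and fails in every $y_{i,v}$. Hence $\langle a\rangle\psi_{r^2}$ is as required. ∎

The main lemma of this subsection says that there is no third option.

**Lemma 10.** If $\phi$ distinguishes $C$, then $\phi$ has a negated $P$-occurrence, or it has $w^{r^2}$ pairwise disjoint $P$-occurrences of level at least $r^2$.

*Proof.* Assume that $\phi$ has no negated $P$-occurrence. Let $X$ be the set of states in the table. They all enable the same actions. Their $a$- and $b$-derivatives lie in $X$, and their $c$- and $d$-derivatives lie in $P$. By Lemma 4(3) and induction, every formula that distinguishes two states of $X$ has a $P$-occurrence. Together with Lemmas 4(1) and 6(2), this yields:

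- (A) An occurrence in $\phi$ that separates two states of $X$ has a diamond conjunct that separates them.
- (B) No occurrence in $\phi$ separates $P^-$ from $P^+$.

*Claim 1. If an occurrence in $\phi$ separates $x_{i,v}$ from $z_{v'}$, then $v=v'$.*

We use induction on the observation-depth and consider the diamond given by (A). Its action is not $a$, since every $a$-derivative of $x_{i,v}$ is one of $z_{v'}$. Its action is not $d$, by (B). If it is $c$, then (B) gives $v=v'=0$. If it is $b$, then the induction hypothesis gives $v-1=v'-1$. This proves the claim.

Call an occurrence *$i$-good* if it holds in some $x_{i,v}$ and fails in all $y_{i,v'}$.

*Claim 2. For $i\in[1,r^2]$, an $i$-good occurrence $\psi$ contains $w$ pairwise disjoint $(i-1)$-good occurrences of larger level.*

Fix $v'$, and consider a diamond conjunct of $\psi$ that separates some $x_{i,v}$ from $y_{i,v'}$. By (B) its action is not $c$. If it were $d$, then by (B) both $r$ and $r+1$ would divide $i$, which is impossible. If it is $b$, then its argument separates $x_{i,v-1}$ from $y_{i,v'}$, and we repeat the step.

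We thus reach an occurrence $\langle a\rangle\psi_{v'}$ such that all modalities above it in $\psi$ are $\langle b\rangle$. Its argument holds in some $x_{i-1,v''}$, and fails in all $a$-derivatives of $y_{i,v'}$. So $\psi_{v'}$ is $(i-1)$-good and fails in $z_{v'}$. By Claim 1, it holds in $x_{i-1,v''}$ exactly when $v''=v'$. Hence the $w$ occurrences $\langle a\rangle\psi_{v'}$ are different. They are disjoint because none has a modality $\langle a\rangle$ above it in $\psi$. This proves the claim.

By Lemma 6(1), $\phi$ has an $r^2$-good occurrence. Applying Claim 2 repeatedly gives $w^{r^2}$ disjoint $0$-good occurrences of level at least $r^2$. Each distinguishes two states of $X$, and so contains a $P$-occurrence. ∎

Fix $r$ and $w$, and let $C_0=P_0$ and $C_g=\mathrm{clock}_{r,w}(C_{g-1})$.

**Corollary 11.** If $\phi\in\mathcal F^j$ distinguishes $C_g$, then $d_\diamond(\phi)\ge(g-j)r^2$ and $|\phi|\ge w^{(g-j)r^2}$.

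*Proof.* We use induction on $g$, for all $j$ at once. For $g\le j$ the claim holds because $|\phi|\ge1$. Otherwise we apply Lemma 10. A negated $C_{g-1}$-occurrence lies in $\mathcal F^{j-1}$, so the hypothesis for $g-1$ and $j-1$ gives the bounds. In the other case we apply the hypothesis for $g-1$ and $j$ to each of the disjoint occurrences. ∎

We can now prove the lower bounds in the first row of Table 1.

**Theorem 12.** Let $n\ge20J$ and $D=n^2/(1600J)$. There is an LTS with at most $n$ states, four actions and $O(n)$ transitions, containing states $s,t$ such that:

1. $\nu(s,t)=0$;
2. every distinguishing $\phi\in\mathcal F^j$ satisfies $\|\phi\|\ge d_\diamond(\phi)\ge D$ and $|\phi|\ge2^D$;
3. some distinguishing formula in $\mathcal F^{2j+1}$ has size $4j+3$.

*Proof.* Take $(s,t)=C_g$ with $g=2j+1$, $w=2$ and $r=\lfloor n/(20J)\rfloor\ge n/(40J)$. There are $2+g(4r+6)\le20Jr\le n$ states and $O(gr)$ transitions. Items 1 and 3 follow from Lemma 9. Item 2 follows from Corollary 11, as $(g-j)r^2=Jr^2\ge D$. ∎

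For the second row we use short clocks with wide branching. A chain makes the negation-free formula one of minimal observation-depth.

**Theorem 13.** There is a constant $\varepsilon_0>0$ such that, whenever $J\le\varepsilon_0n$, there is an LTS with at most $n$ states, four actions and $O(n)$ transitions, containing states $s,t$ such that:

1. $\nu^*(s,t)=0$;
2. every distinguishing formula in $\mathcal F^j$ has size $(n/J)^{\Omega(n)}$;
3. some distinguishing formula in $\mathcal F^{2j+1}_{\Delta(s,t)}$ has size $O(n)$.

*Proof.* Let $g=2j+1$, $r=w^2$ and $K=1+g(w^4+w+1)$. The pair
$$Q=(a^K.\mathbf 0+a^{K-1}.\mathbf 0,\;a^{K-1}.\mathbf 0)$$
is separated by $\langle a\rangle^K\mathit{tt}$. By repeated use of Lemma 4(3), no formula of smaller observation-depth distinguishes it. Take $(s,t)=\mathrm{and}(C_g,Q)$.

This LTS has $\Theta(Jw^4)$ states and $O(Jw^4)$ transitions. Choose the largest $w$ for which there are at most $n$ states. If $\varepsilon_0$ is small enough, then $w\ge2$ and $w^4=\Theta(n/J)$.

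Lemma 7(2) gives $\Delta(s,t)\ge K+2$. By Lemma 9, $C_g$ is separated by a formula in $\mathcal F_K^0$, and also by a formula in $\mathcal F^g$ of size $2g+1\le K$. With Lemma 7(1) we obtain $\Delta(s,t)=K+2$ and items 1 and 3.

Every distinguishing formula has a $C_g$-occurrence. If the formula lies in $\mathcal F^j$, then by Corollary 11 its size is at least $w^{Jw^4}=(n/J)^{\Omega(n)}$. ∎

### 3.3 Shared size

To force a cubic shared size we let modalities and negations be exchanged one for one. Different branches of a formula then reach the same pair with different budgets, and need different subformulas for it. We use two gadgets. The first costs three modalities and a negation, and the second costs four modalities.

**Definition 14.** For a pair $P$, let
$$\mathrm{neg}(P)=(a.a.a.P^-+a.a.a.P^+,\;a.a.a.P^+).$$
For $r\ge1$, the pair $G=\mathrm{grid}_r(P)$ uses fresh actions $e_1,\dots,e_r$ and the following states, where all indices range over $[1,r]$:
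$$
\begin{aligned}
G^+&=a.x+\sum_u a.y_u, & G^-&=\sum_u a.y_u,\\
x&=\sum_u a.x_u, & y_u&=\sum_{u'\ne u}a.x_{u'}+\sum_v a.z_v,\\
x_u&=\sum_v e_v.x'_u, & z_v&=e_v.\bot+\sum_{v'\ne v}e_{v'}.\top,\\
x'_u&=e_u.P^++\sum_{v\ne u}e_v.P^-, & \bot&=\sum_v e_v.P^-,\qquad \top=\sum_v e_v.P^+.
\end{aligned}
$$

**Lemma 15.** Let $P$ be a pair and $G=\mathrm{grid}_r(P)$.

1. If $\theta$ separates $P$, then $\langle a\rangle^3\neg\theta$ separates $\mathrm{neg}(P)$, and $\langle a\rangle\bigwedge_u\langle a\rangle\bigwedge_v\langle e_v\rangle\langle e_u\rangle\theta$ separates $G$.
2. A formula that distinguishes $\mathrm{neg}(P)$ has a negated $P$-occurrence at level $3$.
3. A formula that distinguishes $G$ has a $P$-occurrence at level $4$. If no such occurrence is negated, then the formula has $r^2$ distinct subformulas of the form $\langle e_v\rangle\xi$, each containing such an occurrence.

*Proof.* For item 1, note that among the states $x_{u'}$ and $z_{v}$, the formula $\bigwedge_v\langle e_v\rangle\langle e_u\rangle\theta$ holds only in $x_u$. The rest is immediate.

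Both gadgets consist of layers $0,\dots,\ell$, with $\ell=3$ and $\ell=4$ respectively, and layer $\ell$ is $P$. Within each earlier layer all states enable the same actions, and all transitions lead to the next layer. By Lemma 4(3), a formula that distinguishes two states of layer $i$ has a $P$-occurrence at level $\ell-i$. This gives the first part of item 3.

Now let $\phi$ distinguish the pair in layer $0$, and suppose that it has no negated $P$-occurrence at level $\ell$. Then Lemmas 4(1) and 6(2) give:

- (A) An occurrence at level $i<\ell$ that separates two states of layer $i$ has a diamond conjunct that separates them.
- (B) No occurrence at level $\ell$ separates $P^-$ from $P^+$.

For $\mathrm{neg}(P)$, Lemma 6(1) gives an occurrence at level $1$ that separates $a.a.P^-$ from $a.a.P^+$. Two applications of (A) then contradict (B). This proves item 2.

For $G$, first consider an occurrence $\xi$ at level $3$. By (A) and (B), it cannot separate $x'_u$ from $\top$. If it separates $x'_u$ from $\bot$, then it has a conjunct $\langle e_u\rangle\eta$ where $\eta$ separates $P$. In that case $\xi$ fails in every $x'_{u'}$ with $u'\ne u$.

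By Lemma 6(1), some occurrence at level $1$ holds in $x$ and fails in all $y_u$. For each $u$, (A) then gives an occurrence at level $2$ that holds in $x_u$ and fails in all $z_v$. For each $v$, this occurrence has a conjunct $\langle e_{v'}\rangle\xi_{u,v}$ that separates $x_u$ from $z_v$. By the previous paragraph, $v'=v$, and $\xi_{u,v}$ holds in $x'_{u'}$ exactly when $u'=u$. So the $r^2$ formulas $\langle e_v\rangle\xi_{u,v}$ are distinct, and each contains a $P$-occurrence at level $4$. ∎

In the next proof the formula has to keep track of the negations it has spent, up to an error of $j$. The construction is inspired by the lower bounds for deterministic approximate counting [1, 16].

**Theorem 16.** There is a constant $\varepsilon_0>0$ such that, whenever $J\le\varepsilon_0n$, there is an LTS with at most $n$ states, $O(n)$ actions and $O(n^2/J)$ transitions, containing states $s,t$ with the following property. Every distinguishing formula of observation-depth $\Delta(s,t)$ and negation-depth at most $\nu^*(s,t)+j$ has shared size $\Omega(n^3/J)$.

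*Proof.* Let $g=2j+1$, $r\ge1$ and $H=2gr$. Put $r_i=r$ for $i\in[H+1,H+g]$, and $r_i=1$ otherwise. Starting from $P_0$, define
$$
P_i=\begin{cases}
\mathrm{or}(\mathrm{neg}(P_{i-1}),\mathrm{grid}_{r_i}(P_{i-1}))&\text{for }i\in[1,H],\\
\mathrm{and}(\mathrm{neg}(P_{i-1}),\mathrm{grid}_{r_i}(P_{i-1}))&\text{for }i\in[H+1,2H].
\end{cases}
$$
Each grid has its own fresh actions. Take $(s,t)=P_{2H}$. There are $O(Jr)$ states and actions, and $O(Jr^2)$ transitions. For small $\varepsilon_0$ we can therefore choose $r=\Theta(n/J)$.

*The minimal depths.* By Lemmas 7 and 15, a formula that distinguishes $P_i$ has a negated $P_{i-1}$-occurrence at level $5$ or a $P_{i-1}$-occurrence at level $6$. For $i>H$ it has both. Hence $\Delta(s,t)\ge11H+1$, and every $\psi$ that distinguishes $P_i$ satisfies
$$d_\diamond(\psi)+d_\neg(\psi)\ge6i+1.\tag{1}$$

Conversely, we construct formulas in $\mathcal F^m_{6i+1-m}$ that separate $P_i$. For $i\le H$ and $m\in[0,i]$, we pass through $m$ neg gadgets and $i-m$ grids. For $i>H$ and $m\in[i-H,H]$, we use the formula for $(i-1,m-1)$ below the neg gadget and the formula for $(i-1,m)$ below the grid. Taking $i=2H$ and $m=H$, and using (1), we find $\Delta(s,t)=11H+1$ and $\nu^*(s,t)=H$.

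*Tight budgets.* Let $\phi\in\mathcal F^{H+j}_{11H+1}$ distinguish $s$ and $t$. Let $D_i(m)$ be the least observation-depth of a subformula of $\phi$ that distinguishes $P_i$ and has negation-depth at most $m$, or $\infty$ if there is none. Define the slack
$$f_i(m)=D_i(m)+m-(6i+1).$$
By (1) it is non-negative, and $f_{2H}(H+j)\le j$. For $i>H$ the two occurrences above give
$$f_{i-1}(m-1)\le f_i(m)\quad\text{and}\quad f_{i-1}(m)\le f_i(m).$$
Thus $f_{H+g}(m)\le j$ for all $m\in[g+j,H+j]$. For each such $m$, the chain
$$j\ge f_{H+g}(m)\ge f_{H+g-1}(m-1)\ge\dots\ge f_H(m-g)\ge0$$
has at least $g-j=J$ equalities between consecutive slacks.

Call $(i,m)$ *tight* if $i\in[H+1,H+g]$ and $f_{i-1}(m-1)=f_i(m)<\infty$. Different chains involve different arguments $(i,m)$, so at least $(H-g+1)J\ge J^2r$ of them are tight.

*Counting subformulas.* Let $(i,m)$ be tight, so that $D_{i-1}(m-1)=D_i(m)-5$. Take a subformula that attains $D_i(m)$. At level $2$ it has an occurrence $\psi\in\mathcal F^m$ that distinguishes $\mathrm{grid}_r(P_{i-1})$.

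Every $P_{i-1}$-occurrence at level $4$ of $\psi$ has observation-depth at most $D_i(m)-6<D_{i-1}(m-1)$. Its negation-depth is therefore exactly $m$, and it is not negated in $\psi$. Lemma 15(3) now gives $r^2$ distinct diamonds of negation-depth exactly $m$, whose outermost action is a fresh action of the $i$-th grid.

Each of these diamonds determines $i$ and $m$. Hence $\|\phi\|\ge J^2r^3=\Omega(n^3/J)$. ∎

## 4 Efficient algorithms

We now match the lower bounds. If negations are free, one can refine a partition [12], which takes fewer than $n$ steps. Without negations one refines a preorder [10], which can take quadratically many steps. Our algorithms refine a preorder, and spend one extra negation each time about $n/J$ new classes have appeared.

### 4.1 Credit for negations

Fix an LTS with $n$ states and a number $j\in[0,n-1]$. Put
$$J=j+1,\qquad \beta=\lceil n/J\rceil,\qquad N=J\beta^2 .$$
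Then $n\le N\le4n^2/J$.

**Definition 17.** Let $\Theta$ be a finite set of diamonds, and let $\kappa$ be the number of classes of $\sim_\Theta$. The *credit* of $\Theta$ is $\mathrm{cr}(\Theta)=\lfloor(\kappa-1)/\beta\rfloor$. For $m\ge0$ we define
$$
\begin{aligned}
\mathrm{Neg}_m(\Theta)&=\{\theta\in\Theta\mid d_\neg(\theta)<m+\mathrm{cr}(\Theta)\},\\
\mathrm{Lit}_m(\Theta)&=\Theta\cup\{\neg\theta\mid\theta\in\mathrm{Neg}_m(\Theta)\},
\end{aligned}
$$
and we write $R_m(\Theta)$ for the preorder $\le_{\mathrm{Lit}_m(\Theta)}$. The set $\Theta$ is *$m$-sound* if $\Theta\subseteq\mathcal F^{m+\mathrm{cr}(\Theta)}$ and $\mathrm{cr}(\mathrm{Neg}_m(\Theta))=\mathrm{cr}(\Theta)$.

The credit lies in $[0,j]$. The symmetric part of $R_m(\Theta)$ is $\sim_\Theta$. When $\Theta$ or $m$ grows, so do $\mathrm{Neg}_m(\Theta)$ and $\mathrm{Lit}_m(\Theta)$, and $R_m(\Theta)$ can only shrink. The empty set is $m$-sound.

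**Lemma 18.** Let $\Theta$ be $m$-sound.

1. We have $\mathrm{Lit}_m(\Theta)\subseteq\mathcal F^{m+\mathrm{cr}(\Theta)}$ and $\mathrm{Neg}_{m+1}(\Theta)=\Theta$. In particular, $\Theta$ is $(m+1)$-sound.
2. Every finite set of diamonds $\Theta'$ with $\Theta\subseteq\Theta'\subseteq\mathcal F^{m+\mathrm{cr}(\Theta)}$ is $m$-sound.
3. The union of $\Theta$ with another $m$-sound set is $m$-sound.

*Proof.* Item 1 follows from the definitions. For item 2, if $\mathrm{cr}(\Theta')>\mathrm{cr}(\Theta)$, then $\mathrm{Neg}_m(\Theta')=\Theta'$. Otherwise $\mathrm{Neg}_m(\Theta')$ lies between $\mathrm{Neg}_m(\Theta)$ and $\Theta'$, which have equal credit. For item 3, apply item 2 to whichever of the two sets has the larger credit. ∎

All upper bounds rest on the next lemma.

**Lemma 19.** Let $R_1\supsetneq\dots\supsetneq R_r$, where each relation has the form $R_m(\Theta)$ for some $m$ and some $m$-sound $\Theta$. Then $r\le N$.

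*Proof.* The credit is determined by the symmetric part of the relation, and does not decrease along the chain. It takes at most $J$ values. So it suffices to show that a segment with constant credit $z$ has at most $\beta^2$ members.

Let $R_m(\Theta)$ be the first member of the segment, and let $E$ be the equivalence $\sim_{\mathrm{Neg}_m(\Theta)}$. Let $E'$ be the symmetric part of the last member. All members lie between $E'$ and $E$. By soundness $E$ has at least $z\beta+1$ classes, whereas $E'$ has at most $z\beta+\beta$.

Suppose that the $i$-th class of $E$ consists of $e_i+1$ classes of $E'$. Then $\sum_ie_i\le\beta-1$. The difference $E\setminus E'$ therefore consists of
$$\sum_ie_i(e_i+1)\le(\beta-1)\beta$$
products of two classes of $E'$. By transitivity, a preorder between $E'$ and $E$ is the union of $E'$ and some of these products. Hence the segment has at most $(\beta-1)\beta+1\le\beta^2$ members. ∎

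The *candidates* of $(\Theta,m)$ are the diamonds
$$\theta_{a,p}=\langle a\rangle\bigwedge\{\psi\in\mathrm{Lit}_m(\Theta)\mid\psi\text{ holds in }p\},\qquad a\in\mathit{Act},\ p\in S .$$
The candidate $\theta_{a,p}$ holds in $q$ iff $q$ has an $a$-derivative $q'$ with $(p,q')\in R_m(\Theta)$. Each member of $\Theta$ contributes at most one conjunct to its argument. We say that a formula *refines* a relation $R$ if it separates $p$ from $q$ for some $(p,q)\in R$.

Both algorithms store formulas in shared form, together with the sets of states in which they hold.

### 4.2 Nearly minimal negation-depth

**Algorithm 1.** The input consists of non-bisimilar states $s,t$.

```
Θ := ∅;  m := 0
while no member of Θ distinguishes s and t do
    if some candidate θ of (Θ, m) refines R_m(Θ) then  Θ := Θ ∪ {θ}
    else  m := m + 1
return a member of Θ that distinguishes s and t
```

**Theorem 20.** Algorithm 1 runs in polynomial time and returns a distinguishing formula $\phi$ with
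$$d_\neg(\phi)\le\nu(s,t)+j,\qquad d_\diamond(\phi)\le\|\phi\|\le N-1,\qquad|\phi|\le2^{N-2}.$$

*Proof.* By Lemma 18, the set $\Theta$ is always $m$-sound. We show that the following is invariant: $m\le\nu(s,t)$, and if $m>0$ then $R_m(\Theta)\subseteq{\sim_{\mathcal F^{m-1}}}$. Adding a formula preserves this.

Suppose that $m$ is about to be increased, and let $R=R_m(\Theta)$. If $(p,q)\in R$ and $p\xrightarrow{a}p'$, then the candidate $\theta_{a,p'}$ holds in $p$. It does not refine $R$, so it holds in $q$. Hence $q\xrightarrow{a}q'$ with $(p',q')\in R$, which means that $R$ is a simulation.

Structural induction on formulas now gives $R\subseteq{\le_{\mathcal F^m}}$, using the simulation property for diamonds and the invariant for negations. Consequently
$$R_{m+1}(\Theta)={\sim_\Theta}\subseteq{\sim_{\mathcal F^m}}.$$
As $s\sim_\Theta t$, we also get $m+1\le\nu(s,t)$. So the invariant is preserved.

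Each addition makes $R_m(\Theta)$ strictly smaller. By Lemma 19 there are at most $N-1$ additions, and by the invariant $m$ is increased fewer than $n$ times. So the running time is polynomial. Soundness gives $d_\neg(\phi)\le m+j\le\nu(s,t)+j$.

Every diamond in $\phi$ belongs to $\Theta$, which bounds $\|\phi\|$. The size of a new formula is at most one plus the sum of the sizes of the earlier ones. Hence the $i$-th formula added has size at most $2^{i-1}$. ∎

For $j=n-1$ we have $N=n$. This recovers the bounds $\|\phi\|\le n-1$ and $|\phi|\le2^{n-2}$ of ordinary partition refinement.

### 4.3 Minimal observation-depth

To control both depths, we compute a set $\Theta_i^m$ for each *cell* $(i,m)$. By convention $\Theta_0^m=\Theta_i^{-1}=\emptyset$.

**Algorithm 2.** The input consists of non-bisimilar states $s,t$.

```
k := Δ(s, t)
for m = 0, 1, 2, … do
    for i = 1, …, k do
        Θ := Θ_{i-1}^m ∪ Θ_i^{m-1}
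        foreach candidate θ of (Θ_{i-1}^m, m) do
            if θ refines R_m(Θ) then  Θ := Θ ∪ {θ}
        Θ_i^m := Θ
    if some member of Θ_k^m distinguishes s and t then return it
```

**Theorem 21.** Algorithm 2 runs in polynomial time and returns a distinguishing formula $\phi$ with
$$d_\diamond(\phi)=\Delta(s,t),\qquad d_\neg(\phi)\le\nu^*(s,t)+j,\qquad\|\phi\|\le4n^3/J,\qquad|\phi|\le(44n/J)^n.$$

*Proof.* By Lemma 18, every value of $\Theta$ in cell $(i,m)$ is $m$-sound. By induction it is also contained in $\mathcal F_i$, and hence in $\mathcal F_i^{m+j}$.

*The depths.* We prove $R_m(\Theta_i^m)\subseteq{\le_{\mathcal F_i^m}}$ by induction on $i+m$. The case $i=0$ is trivial. Let $i>0$ and $(p,q)\in R_m(\Theta_i^m)$. By Lemma 4(1), it suffices to show that every negation and every diamond in $\mathcal F_i^m$ that holds in $p$ also holds in $q$.

- Consider $\neg\psi$ with $\psi\in\mathcal F_i^{m-1}$. Lemma 18(1) gives $\Theta_i^{m-1}\subseteq\mathrm{Neg}_m(\Theta_i^m)$, so $p$ and $q$ agree on $\Theta_i^{m-1}$. By the induction hypothesis they agree on $\psi$.
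- Consider $\langle a\rangle\psi$, where $\psi\in\mathcal F_{i-1}^m$ holds in an $a$-derivative $p'$ of $p$. The candidate $\theta_{a,p'}$ of $(\Theta_{i-1}^m,m)$ holds in $p$. Whether or not it was added, it does not refine $R_m(\Theta_i^m)$, so it holds in $q$. Thus $q\xrightarrow{a}q'$ with $(p',q')\in R_m(\Theta_{i-1}^m)$. By the induction hypothesis $\psi$ holds in $q'$.

It follows that the algorithm stops with $m\le\nu^*(s,t)\le k<n$. This gives both depth bounds. From here on $m$ denotes this final value.

*The shared size.* A *staircase* is a sequence of cells from $(0,0)$ to $(k,m)$ in which each step increases one coordinate by one. Along a staircase the sets $\Theta$ only grow, and each added candidate makes the associated preorder strictly smaller. By Lemma 19, fewer than $N$ candidates are added in the cells of one staircase.

All cells are covered by $m+1$ staircases. Therefore
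$$\|\phi\|\le|\Theta_k^m|\le nN\le4n^3/J,$$
and the running time is polynomial.

*The size.* An occurrence of a diamond in $\phi$ is determined by the sequence $\phi=\theta_1,\dots,\theta_r$ of diamonds on the branch leading to it, where $r\le k$. If $\theta_l$ was added in cell $(i,m')$, then $\theta_{l+1}\in\Theta_{i-1}^{m'}$. So there is one staircase on which all of $\theta_1,\dots,\theta_r$ were added.

The sequence is determined by its set of members, since each is a proper subformula of the previous one. There are $\binom{k+m}{m}\le4^n$ staircases, and thus
$$|\phi|\le4^n\sum_{r\le n}\binom Nr\le4^n\Bigl(\frac{eN}{n}\Bigr)^n\le\Bigl(\frac{44n}{J}\Bigr)^n.\qquad∎$$

Theorems 12, 13, 16, 20 and 21 together establish Table 1.

## 5 Formulas of minimal size

A linear number of nested negations suffices for the worst-case size $2^{O(n)}$. We show that on individual instances, the size can keep decreasing until both depths are exponential.

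The construction adapts the folklore binary counter with one action per bit. For each action we add transitions from all states of the counter to a set of *guards*. A diamond whose argument holds in a guard then distinguishes nothing.

**Definition 22.** Let $r\ge2$ and $h\ge1$. A *counter* has states $u,x_0,\dots,x_r$. For $i\in[1,r]$ define
$$
f_i(p)=\begin{cases}x_0&\text{if }p=x_i,\\ u&\text{if }p=x_v\text{ with }0<v<i,\\ p&\text{otherwise,}\end{cases}
\qquad
G_i=\begin{cases}\{u\}&\text{if }i=1,\\ \{x_0,\dots,x_{i-1}\}&\text{if }i\ge2.\end{cases}
$$
The $a_i$-derivatives of a state $p$ are the states in $G_i\cup\{f_i(p)\}$.

The LTS $L_{h,r}$ consists of $h$ counters, marked by superscripts $1,\dots,h$ and linked by an action $c$. For $l>1$, the state $x_0^l$ has a $c$-transition to $x_r^{l-1}$, and every other state of counter $l$ has one to $u^{l-1}$. In counter $1$, every state except $x_0^1$ has a $c$-transition to $u^1$.

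This LTS has $h(r+2)$ states and $r+1$ actions. Fix one counter and omit its superscript. We read a formula as a binary number by putting
$$Z(\phi)=\{v\in[0,r]\mid\phi\text{ distinguishes }u\text{ and }x_v\},\qquad \mathrm{val}(\phi)=\sum_{v\in Z(\phi)\setminus\{0\}}2^{v-1}.$$
Clearly $Z(\neg\psi)=Z(\psi)$, $Z(\psi_1\wedge\psi_2)\subseteq Z(\psi_1)\cup Z(\psi_2)$ and $Z(\langle c\rangle\psi)\subseteq\{0\}$.

**Lemma 23.** Let $\phi=\langle a_i\rangle\psi$. If $\psi$ holds in a state of $G_i$, then $Z(\phi)=\emptyset$. Otherwise:

1. $\phi$ and $\psi$ have the same truth value in $u$;
2. $Z(\phi)$ is $Z(\psi)\setminus[1,i]$, with $i$ added if $0\in Z(\psi)$;
3. if $\mathrm{val}(\phi)>\mathrm{val}(\psi)$, then $\mathrm{val}(\phi)=\mathrm{val}(\psi)+1$, and this number is even iff $\phi$ holds in $u$.

*Proof.* In the first case $\phi$ holds throughout the counter. Otherwise $\phi$ holds in $p$ iff $\psi$ holds in $f_i(p)$, which gives items 1 and 2.

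If the value increases, then $0\in Z(\psi)$ and $i\notin Z(\psi)$. For $i=1$, the formula $\psi$ fails in $u$, and the value moves from an even number to the next odd one. For $i\ge2$, the formula $\psi$ fails in $x_0,\dots,x_{i-1}$. As $0\in Z(\psi)$, it holds in $u$, so $[1,i-1]\subseteq Z(\psi)$. The value then moves from an odd number to the next even one. ∎

An *exit* of $\phi$ is an occurrence of a diamond $\langle c\rangle\psi$ that distinguishes $u$ and $x_0$ and has no $\langle c\rangle$ above it. Its *weight* is one plus the number of negations above it.

**Lemma 24.** If $Z(\phi)\ne\emptyset$, then $\phi$ has an exit. Moreover, for every $\phi$:

1. at least $\mathrm{val}(\phi)$ modalities of $\phi$ lie above an exit;
2. the weights of the exits sum to at least $\mathrm{val}(\phi)$.

*Proof.* The first claim and item 1 follow by structural induction. A formula $\langle c\rangle\psi$ has value $0$, and is an exit if its set $Z$ is non-empty. The value is unchanged by negation and subadditive under conjunction. If $Z(\langle a_i\rangle\psi)\neq\emptyset$, then by Lemma 23 also $Z(\psi)\neq\emptyset$. So the new modality lies above an exit, and it raises the value by at most one.

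For item 2, let $\mathrm{val}'(\phi)=0$ if $Z(\phi)=\emptyset$. Otherwise let $\mathrm{val}'(\phi)$ be $\mathrm{val}(\phi)$ rounded up to an even number if $\phi$ holds in $u$, and to an odd number if it does not. We prove by induction that the weights sum to at least $\mathrm{val}'(\phi)$. We may assume $Z(\phi)\ne\emptyset$.

- If $\phi=\langle c\rangle\psi$, then $\mathrm{val}'(\phi)\le1$ and $\phi$ is an exit.
- If $\phi=\neg\psi$, then $\mathrm{val}'(\phi)\le\mathrm{val}'(\psi)+1$. There is an exit, and its weight grows by one.
- If $\phi=\psi_1\wedge\psi_2$ holds in $u$, then $\mathrm{val}'(\psi_1)+\mathrm{val}'(\psi_2)$ is even and at least $\mathrm{val}(\phi)$. So it is at least $\mathrm{val}'(\phi)$.
- If $\phi=\psi_1\wedge\psi_2$ fails in $u$, say because $\psi_1$ does, then $Z(\phi)\subseteq Z(\psi_1)$. So $\mathrm{val}'(\phi)\le\mathrm{val}'(\psi_1)$.
- If $\phi=\langle a_i\rangle\psi$, then by Lemma 23 both values are rounded to the same parity, and an increase is absorbed by the rounding. So $\mathrm{val}'(\phi)\le\mathrm{val}'(\psi)$. ∎

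**Theorem 25.** Let $K=2^{r-1}$. The states $u^h$ and $x_r^h$ of $L_{h,r}$ are distinguished by a formula of size $h(K+1)$. Every formula $\phi$ that distinguishes them satisfies
$$|\phi|\ge\Bigl(\frac{hK}{D+h}\Bigr)^h,\qquad\text{where }D=\min\bigl(d_\diamond(\phi),d_\neg(\phi)\bigr).$$

*Proof.* We construct the small formula counter by counter. For counter $l$, let $\theta=\mathit{tt}$ if $l=1$, and otherwise let $\theta$ separate $u^{l-1}$ from $x_r^{l-1}$. Put $\phi_0=\langle c\rangle\theta$. For $q\in[1,K]$ put $\phi_q=\langle a_i\rangle\neg\phi_{q-1}$, where $2^{i-1}$ is the largest power of two dividing $q$.

We claim that $0\in Z(\phi_q)$, that $\mathrm{val}(\phi_q)=q$, and that $\phi_q$ holds in $u$ iff $q$ is even. This is clear for $q=0$. The claim for $q-1$ implies that $\neg\phi_{q-1}$ fails throughout $G_i$, and Lemma 23 then gives the claim for $q$. So $\phi_K$ separates $u^l$ from $x_r^l$, and has size $|\theta|+K+1$.

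For the lower bound, a *descent* is a sequence $e_h,\dots,e_1$ of occurrences. Here $e_h$ is an exit of $\phi$ for counter $h$, and $e_{l-1}$ is an exit of the argument of $e_l$ for counter $l-1$. Each exit is weighted within the formula of which it is an exit.

The formula $\phi$ has value at least $K$ in counter $h$. For $l>1$, the argument of $e_l$ distinguishes $u^{l-1}$ and $x_r^{l-1}$, so it has value at least $K$ in counter $l-1$. By Lemma 24(2), the products of the weights, summed over all descents, amount to at least $K^h$.

In a single descent the weights sum to at most $d_\neg(\phi)+h$. By the inequality of arithmetic and geometric means, their product is at most $((d_\neg(\phi)+h)/h)^h$. A descent is determined by the occurrence $e_1$, so there are at most $|\phi|$ descents. This proves the bound with $d_\neg(\phi)$ in place of $D$.

For $d_\diamond(\phi)$, weight each exit by one plus the number of modalities above it. By Lemma 24(1) these weights also sum to at least the value, and the same argument applies. ∎

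**Corollary 26.** For every $n\ge4$ there is an LTS with $n$ states and $n-1$ actions, containing two states for which every distinguishing formula of minimal size has observation-depth $2^{n-3}+1$ and negation-depth at least $2^{n-3}-1$.

*Proof.* Take $L_{1,n-2}$, so that $K=2^{n-3}$. By Lemma 24(1), a distinguishing formula has at least $K$ modalities above its exits, and each exit contributes one more. As size $K+1$ is attained, a minimal formula has a single exit with exactly $K$ modalities above it. By Lemma 24(2), at least $K-1$ negations lie above that exit. ∎

By Theorem 20 a formula of minimal size has at most $2^{n-2}$ modalities. So this observation-depth is within a factor two of the maximum. With many counters, every shallow formula is nearly as large as the worst case.

**Corollary 27.** For every $\varepsilon\in(0,1)$ there are $C,\delta>0$ such that the following holds whenever $2\le\rho\le2^{\delta n}$. Some LTS with at most $n$ states and at most $C\log_2\rho$ actions contains two states such that:

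1. some distinguishing formula has size at most $\rho^Cn$;
2. every distinguishing formula with observation-depth or negation-depth at most $\rho n$ has size at least $2^{(1-\varepsilon)n}$.

*Proof.* Put $\delta=\varepsilon/(2C)$, $q=\lfloor C\log_2\rho\rfloor$ and $h=\lfloor n/q\rfloor$, and take $L_{h,q-2}$. Then $K=2^{q-3}$ and $h(K+1)\le\rho^Cn$.

Since $q\le\varepsilon n/2$, we have $hq\ge(1-\varepsilon/2)n\ge n/2$. If $C$ is large enough in terms of $\varepsilon$, then
$$\frac{hK}{\rho n+h}\ge\frac{2^{q-5}}{\rho q}\ge2^{(1-\varepsilon/2)q}.$$
Theorem 25 gives size at least $2^{(1-\varepsilon/2)^2n}\ge2^{(1-\varepsilon)n}$. ∎

For $\rho=2$ the alphabet depends only on $\varepsilon$, and the minimal size is linear. By Fact 3, every formula of minimal observation-depth or minimal negation-depth nevertheless has size at least $2^{(1-\varepsilon)n}$. In particular, the restriction to $\mathcal F_{|S|}$ in the problem MIN-DIST of [13] can change the optimum from linear to exponential.

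For $\rho=2^{\sqrt n}$ the minimal size is $2^{O(\sqrt n)}$, and for large $n$ item 2 covers all formulas of polynomial shared size. Hence, over arbitrary alphabets and for every fixed $\varepsilon>0$, no polynomial-time algorithm that outputs shared formulas approximates the minimal size within a factor $2^{(1-\varepsilon)n}$. This needs no complexity assumption.

## 6 Conclusions & Future work

We determined how the worst-case observation-depth, shared size and size of a distinguishing formula depend on the number of negations allowed beyond the minimum. Insisting on the exact minimum can make formulas super-exponential, and two polynomial algorithms reduce this cost at the optimal rate. We also showed that formulas of minimal size can be exponentially deep, so that they have no small shared representation.

Theorem 16 and Corollary 26 use a growing alphabet, and we leave the corresponding bounds for a fixed alphabet open. The constants in the exponents of Table 1 are also open. We have not implemented the algorithms, and it would be useful to learn whether a few extra negations shorten the formulas for practical models. Finally, the same questions can be asked for weak and branching bisimilarity.

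## References

1. M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff and S. Zhou. The white-box adversarial data stream model. *PODS*, 2022.
2. C. Berkholz, A. Krebs and O. Verbitsky. Bounds for the quantifier depth in finite-variable logics: Alternation hierarchy. *ACM Trans. Comput. Log.*, 2015. arXiv:1212.2747.
3. B. ten Cate, L. B. Kuijer and F. Wolter. The size of interpolants in modal logics. arXiv:2511.04577.
4. R. Cleaveland. On automatically explaining bisimulation inequivalence. *CAV*, 1990.
5. S. Figueira and D. Gorín. On the size of shortest modal descriptions. *Advances in Modal Logic* 8, 2010.
6. N. Fleming, T. Pitassi and R. Robere. Extremely deep proofs. *ITCS*, 2022.
7. V. Goranko and L. B. Kuijer. On the length and depth of temporal formulae distinguishing non-bisimilar transition systems. *TIME*, 2016.
8. J. F. Groote and F. Vaandrager. Structured operational semantics and bisimulation as a congruence. *Inf. Comput.* 100(2), 1992.
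9. M. Hennessy and R. Milner. On observing nondeterminism and concurrency. *ICALP*, 1980.
10. M. R. Henzinger, T. A. Henzinger and P. W. Kopke. Computing simulations on finite and infinite graphs. *FOCS*, 1995.
11. P. Jančar and J. Srba. Undecidability of bisimilarity by Defender's forcing. *J. ACM* 55(1), 2008.
12. P. C. Kanellakis and S. A. Smolka. CCS expressions, finite state processes, and three problems of equivalence. *Inf. Comput.* 86(1), 1990.
13. J. Martens and J. F. Groote. Computing minimal distinguishing Hennessy-Milner formulas is NP-hard, but variants are tractable. *CONCUR*, LIPIcs 279, 32:1–32:17, 2023. arXiv:2307.05265.
14. A. Razborov. A new kind of tradeoffs in propositional proof complexity. *J. ACM* 63(2), 2016.
15. H. Vinall-Smeeth. From quantifier depth to quantifier number: Separating structures with $k$ variables. *LICS*, 2024. arXiv:2311.15885.
16. Y. Wang. Tight streaming lower bounds for deterministic approximate counting. *SODA*, 2025.
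17. T. Wißmann, S. Milius and L. Schröder. Quasilinear-time computation of generic modal witnesses for behavioural inequivalence. *Log. Methods Comput. Sci.* 18(4), 2022.
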